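# A Necessary and Sufficient Condition for the Strong Law for Multi-Sample U-Statistics, with Glivenko-Cantelli Consequences

Claude

*Autonomous unpublished manuscript*

**Summary.** We determine the kernels for which a U-statistic based on $c$ independent i.i.d. samples converges almost surely when the sample sizes tend to infinity with no restriction on their relative growth. The number of samples and the degrees are arbitrary, and the real-valued kernel is subject to no moment, sign or degeneracy assumption. The condition is the convergence of two series of Kolmogorov type, formed with a truncation computed from the kernel by a finite recursion. When it fails, the statistic is almost surely unbounded. As applications we weaken Sen's logarithmic moment condition and characterize, under the corresponding moment assumption, strong convergence of generalized L-statistics uniformly over $L_p$ balls of weights, $p>1$. For continuous kernel distributions we give a condition for the weighted Glivenko-Cantelli theorem which is sufficient for all degrees and necessary when each degree is one.

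## 1. Introduction

For $1\le j\le c$ let $X^{(j)}_1,X^{(j)}_2,\dots$ be i.i.d. with law $\mu_j$ on a measurable space $\mathcal X_j$, the $c$ samples being independent. Let $h$ be a real measurable function of $m_j\ge1$ arguments from each $\mathcal X_j$. For $n=(n_1,\dots,n_c)$ with $n_j\ge m_j$ put

$$U_n(h)=\prod_{j=1}^c\frac{(n_j-m_j)!}{n_j!}\ \sum h\big(X^{(1)}_{i_{11}},\dots,X^{(1)}_{i_{1m_1}};\dots;X^{(c)}_{i_{c1}},\dots,X^{(c)}_{i_{cm_c}}\big),$$

where $i_{j1},\dots,i_{jm_j}$ run over distinct elements of $\{1,\dots,n_j\}$. Symmetrizing $h$ within each sample does not change $U_n(h)$. Throughout, $n\to\infty$ means $\min_jn_j\to\infty$. We say that $h$ *obeys the strong law* if $U_n(h)$ converges a.s. to a finite constant as $n\to\infty$.

For $c=1$ integrability of $h$ is sufficient (Hoeffding (1961)). For $c\ge2$ it is not, and Sen (1977) proved the strong law under the condition

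$$E|h|(\log^+|h|)^{c-1}<\infty.\tag{1.1}$$

McConnell (1987) found necessary and sufficient conditions for two-parameter convergence with kernels of two arguments. For kernels of more arguments, Zhang (1999) and Latała and Zinn (2000) characterized convergence to zero of normalized nonnegative or randomly signed statistics along one parameter. Gadidov (2005) extended the latter work to sample sizes with bounded ratios. To our knowledge, unrestricted convergence has not been characterized beyond McConnell's case.

The question underlies the multi-sample program of Helmers, Janssen and Serfling (1988). They derived weighted Glivenko-Cantelli theorems and strong laws for generalized L-statistics from the strong law for U-statistics, and postponed a full treatment of several samples.

Theorem 2.1 answers the question for all $c$, all degrees and all real kernels. It shows that Kolmogorov's method of truncation and summation of variances succeeds whenever the strong law is true, and it exhibits a truncation that works. Section 2 also contains simpler criteria and examples. Section 3 treats empirical df's and generalized L-statistics, and shows that Theorem 2.2* of Helmers et al. (1988) needs an additional hypothesis. The main proof is in Sect. 4.

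The key step is Lemma 4.3. Certain sums of squares at least double in conditional mean when one sample is randomly halved. This forces them to be summable over all dyadic sample sizes as soon as they are bounded. The recursive form of our truncation descends from Kallenberg and Szulga (1989), Zhang (1999) and Latała and Zinn (2000). Their recursions act on nonnegative quantities, which truncation can only decrease. Here truncation may destroy cancellation, and Lemma 4.6 controls this effect.

## 2. A Strong Law for Multi-Sample U-Statistics

Label the arguments of $h$ by $D=\{1,\dots,d\}$, where $d=\sum m_j$. Argument $a$ is drawn from sample $j(a)$, and $D_j=\{a:j(a)=j\}$. For $B\subset D$ let $(\mathcal X_B,\mu_B)$ be the product of the spaces $(\mathcal X_{j(a)},\mu_{j(a)})$, $a\in B$. For a kernel $g$ put $g_B=\int g\,d\mu_{D\setminus B}$. Call $B$ *spanning* if it meets every $D_j$.

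A *scale* for $B$ is a vector $s=(s_j)_{j\in j(B)}$ of nonnegative integers, representing the sample sizes $2^{s_j}$. For $C\subset B$, write $s|C$ for its restriction to $j(C)$, and put $s(C)=\sum_{a\in C}s_{j(a)}$. The letter $t$ denotes a scale with all $c$ coordinates.

**Definition 2.1.** A *truncation* is a family of measurable sets $N_{B,s}\subset\mathcal X_B$, one for each nonempty $B\subset D$ and each scale $s$ for $B$. The truncated kernels are

$$h_t(x)=h(x)\prod_{B\ne\emptyset}1\{x_B\notin N_{B,t|B}\}.$$

The conditions on a truncation are as follows.

**Assumptions (2.1).** *For some $k\ge0$,*

$$\sum_{B\neq\emptyset}\sum_s2^{s(B)}\mu_B(N_{B,s})<\infty,\tag{2.1.a}$$

$$\sum_{\min t\ge k}\ \sum_{A\text{ spanning}}2^{-t(A)}\int\big((h_t)_A\big)^2\,d\mu_A<\infty.\tag{2.1.b}$$

The terms $A=D$ require $h_t\in L_2$, which gives meaning to the others. For $c=d=1$ and $N_{D,s}=\{|h|>2^s\}$ these are the two series in Kolmogorov's proof of the strong law.

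We next construct a particular truncation. A *site* on $B$ is a pair $z=(s,x)$, where $s$ is a scale for $B$ and $x\in\mathcal X_B$. There is a single site $o$ on $\emptyset$. Sites on $D$ are called *complete*. A site $w$ on $C\supset B$ *extends* $z$, written $z\preceq w$, if its restriction to $B$ is $z$. We write $z\prec w$ if also $C\ne B$. The extensions of $z$ on $C$ carry the measure $\nu_{z,C}$ given by

$$\int\psi\,d\nu_{z,C}=\sum_{s':\,s'|B=s}2^{s'(C\setminus B)}\int\psi\big(s',(x,y)\big)\,\mu_{C\setminus B}(dy),$$

where $s'$ runs over scales for $C$. In particular $\nu_{z,B}$ is the unit mass at $z$.

If $w$ is a site on a spanning set, then $\nu_{w,D}$ is finite. Hence, for a bounded function $f$ on the complete extensions of $z$, we may define

$$\bar f(w)=\int f\,d\nu_{w,D},\qquad \mathcal E(f;z)=\sum_{A\supset B,\ A\text{ spanning}}\int\bar f^{\,2}\,d\nu_{z,A}.\tag{2.2}$$

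Finally put $\varphi(t,x)=2^{-t(D)}h(x)$ and $\delta=2^{-9d-8}$.

**Definition 2.2.** Sites other than $o$ are classified as *heavy* or *light* by downward induction on $|B|$. Let $z$ be a site on $B$, and suppose that all sites on larger sets have been classified. A heavy site $w\succ z$ is *first above $z$* if no $v$ with $z\prec v\prec w$ is heavy. Put

$$\pi(z)=\sum_{C\supsetneq B}\nu_{z,C}\{w:w\text{ is first above }z\}.$$

For complete $y\succeq z$, let $f^z(y)=0$ if some $w$ with $z\prec w\preceq y$ is heavy, and let $f^z(y)=\varphi(y)$ otherwise. The site $z\ne o$ is heavy if

$$\mathcal E(f^z;z)+\pi(z)>\delta,$$

and light otherwise. The *canonical truncation* is $N_{B,s}=\{x\in\mathcal X_B:(s,x)\text{ is first above }o\}$.

A complete site is heavy exactly when $\varphi^2>\delta$, so every $f^z$ is bounded. The recursion has $d$ stages, and measurability at each follows from Fubini's theorem. For the canonical truncation, the two series in (2.1) equal $\pi(o)$ and $\mathcal E(f^o1\{\min t\ge k\};o)$.

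One further quantity links these series to the statistic. Let $\xi_{a,l,i}$, for $a\in D$, $l\ge0$ and $1\le i\le2^l$, be independent with laws $\mu_{j(a)}$. For a multi-index $i=(i_a)$ with $i_a\le2^{t_{j(a)}}$ put $\xi_{t,i}=(\xi_{a,t_{j(a)},i_a})_{a\in D}$. Define

$$R_{t,A}=\sum_{i_A}\Big(2^{-t(D)}\sum_{i_{D\setminus A}}h(\xi_{t,i})\Big)^2,\qquad Q=\sum_t\ \sum_{A\text{ spanning}}R_{t,A}.\tag{2.3}$$

**Theorem 2.1.** *Let $h$ be real, measurable and symmetric within each sample. The following are equivalent.*

(i) *$h$ obeys the strong law.*

(ii) *$\limsup_{n\to\infty}|U_n(h)|<\infty$ with positive probability.*

(iii) *$Q<\infty$ a.s.*

(iv) *The canonical truncation satisfies Assumptions (2.1).*

(v) *Some truncation satisfies Assumptions (2.1).*

*If these hold and $E|h|<\infty$, the limit in* (i) *is $Eh$.*

The theorem is proved in Sect. 4. A kernel that is not symmetric obeys the strong law if and only if its symmetrization satisfies (iv). Every bounded kernel satisfies (v), with all $N_{B,s}$ empty.

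**Corollary 2.1.** *If $g\ge0$ obeys the strong law, then $Eg<\infty$, and $U_n(h)\to Eh$ a.s. for each kernel $h$ with $|h|\le g$.*

*Proof.* The limit of $U_n(g)$ is at least $E(g\wedge M)$ for every $M$. After symmetrization, a truncation satisfying (2.1) for $g$ does so for $h$. □

The next result weakens (1.1). Let $\mathbf X^{(j)}_1,\mathbf X^{(j)}_2,\dots$ be the consecutive disjoint $m_j$-tuples of sample $j$, and put $w_j=\max(1,|h|_{D_j})$.

**Corollary 2.2.** *The kernels $|h|$ and $h$ obey the strong law if*

$$\sup_{i_1,\dots,i_c}\frac{|h(\mathbf X^{(1)}_{i_1};\dots;\mathbf X^{(c)}_{i_c})|}{i_1\cdots i_c}<\infty\quad a.s.\tag{2.4}$$

*Condition (2.4) holds if $E|h|<\infty$ and*

$$E|h|\Big(\log^+\frac{|h|}{w_1\cdots w_c}\Big)^{c-1}<\infty.\tag{2.5}$$

*Proof.* For a function $\psi\ge0$ of $x_{D_j}$, let $M_j\psi$ be the supremum of its one-sample U-statistics on sample $j$, and let $L_j\psi=\sup_i\psi(\mathbf X^{(j)}_i)/i$. If $L_j\psi<\infty$ a.s., then $E\psi<\infty$ by the Borel-Cantelli lemma, and so $M_j\psi<\infty$ a.s. by Hoeffding's theorem.

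Let these monotone operators act on their own groups of arguments. Then $L_jM_k\le M_kL_j$ for $j\ne k$. Put $V_j=M_j\cdots M_1L_{j+1}\cdots L_c|h|$. The random function $\psi=M_{j-1}\cdots M_1L_{j+1}\cdots L_c|h|$ is independent of sample $j$, and

$$V_{j-1}\ge L_j\psi,\qquad V_j=M_j\psi .$$

Thus $V_{j-1}<\infty$ a.s. implies $V_j<\infty$ a.s. Now $V_0$ is the supremum in (2.4), and $\sup_nU_n(|h|)\le V_c$. So (ii) holds.

Assume (2.5) and $E|h|<\infty$. The probability that $w_j(\mathbf X^{(j)}_i)\le\lambda i$ for all $i,j$ tends to 1 as $\lambda\to\infty$. For $b_j\ge1$, the number of integer vectors with $i_j\ge b_j$ and $i_1\cdots i_c<u$ is at most

$$u\big(1+\log^+(u/(b_1\cdots b_c))\big)^{c-1},$$

as one sees by summing $u/(i_1\cdots i_{c-1})$. Take $u=|h|$ and $b_j=\max(1,w_j/\lambda)$. By (2.5), the expected number of vectors $i$ at which $|h|>i_1\cdots i_c$ and $w_j\le\lambda i_j$ for all $j$ is finite. This gives (2.4). □

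For products of integrable functions of the separate samples the logarithm in (2.5) vanishes, although (1.1) may fail. For two arguments, conditions of the form (2.5) are familiar from double stable integrals (Rosiński and Woyczyński (1986)), and the strong law in that case is covered by McConnell (1987).

**Corollary 2.3.** *Let $m_1=\dots=m_c=1$. Then each of the following is equivalent to the strong law for $h$ and implies $E|h|<\infty$: the strong law for $|h|$; condition (2.4); the a.s. convergence of*

$$\sum_i h(X^{(1)}_{i_1};\dots;X^{(c)}_{i_c})^2/(i_1\cdots i_c)^2 .$$

*Proof.* Take $\xi_{j,l,i}=X^{(j)}_{2^l+i-1}$. The series then lies between $4^{-c}Q$ and $Q$, and its convergence implies (2.4). Apply Theorem 2.1 and Corollaries 2.1 and 2.2. □

**Examples 2.1.** Let $X_i,Y_j$ be independent and uniform on $[0,1)$, and let $\oplus$ denote addition modulo 1. Put $q(u)=u\log^2(e/u)$ and $g(x,y)=1/q(x\oplus y)$, with $g=0$ where $x\oplus y=0$. Both marginals of $g$ equal 1.

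(i) *The kernel $g$ violates the strong law.* Let $0<\varepsilon<1$ and $u_{ij}=\varepsilon/(ij\log^2(ij))$. The events $\{X_i\oplus Y_j\le u_{ij}\}$, $2\le i\le j\le i^2$, are pairwise independent. Their probabilities sum to at least $\sum_i\varepsilon/(9i\log i)=\infty$, so a.s. infinitely many occur. Since $ij\,q(u_{ij})\to\varepsilon$ and $\varepsilon$ is arbitrary, $\limsup U_n(g)=\infty$ a.s., even along $n_1\le n_2\le n_1^2$.

(ii) *In degree $(2,1)$, an integrable $h$ may obey the strong law while $|h|$ does not.* Attach independent fair signs $\sigma_i$ to the $X_i$, and let $h=\sigma'g(x,y)+\sigma g(x',y)$. With $\bar\sigma$ the mean of the first $n_1$ signs,

$$|U_n(h)|\le4(|\bar\sigma|+1/n_1)\,U_n(g).$$

The variables $T_i=\sup_l l^{-1}\sum_{j\le l}g(X_i,Y_j)$ satisfy $P\{T_i>\lambda\}\le1/\lambda$. Moments of order $9/10$ show that $\sum i^{-5/4}T_i<\infty$ a.s., whence $\sup_{n_2}U_n(g)=O(n_1^{1/4})$. As $\bar\sigma=O(n_1^{-1/3})$ a.s., we get $U_n(h)\to0$. On the other hand $|h|\ge g(x,y)1\{\sigma=\sigma'\}$, so $U_n(|h|)\ge U_n(g)/3$ for large $n_1$.

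(iii) *A nonnegative kernel may obey the strong law while one of its marginals does not.* Let $g_k=g\,1\{2^{-k}\le x\oplus y<2^{1-k}\}$ and $a_k=Eg_k$, for $k\ge1$. The variation of $g_k(\cdot,y)$ is bounded in $y$, so the Glivenko-Cantelli theorem gives $\sup_yl^{-1}\sum_{i\le l}g_k(X_i,y)\to a_k$ a.s. Choose $l_k$ so that, with probability at least $1-2^{-k}$, this supremum is at most $2a_k$ for all $l\ge l_k$. Put $p_k=2^{-k}/l_k$ and

$$h(x,x';y)=\sum_kg_k(x,y)\,p_k^{-1}1\{x'<p_k\}.$$

Almost surely, for all large $k$, the stated bound holds and none of $X_1,\dots,X_{l_k}$ lies below $p_k$. Each $g_k$ is bounded, so

$$U_n(h)\le C(\omega)\,n_1^{-1}\sum_{i\le n_1}\sum_ka_kp_k^{-1}1\{X_i<p_k\}.$$

The right side is a.s. bounded, and therefore $h$ obeys the strong law. Integrating out $x'$ gives $g$. This illustrates why truncation precedes integration in (2.1.b). □

## 3. Glivenko-Cantelli Results and Generalized L-Statistics

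Let $H$ be the df of $h$ under $\mu_D$, and let $H_n(y)=U_n(1\{h\le y\})$. The strong law for bounded kernels and the usual monotonicity argument give $\|H_n-H\|_\infty\to0$ a.s. The results below reduce stronger forms of convergence to the strong law for one nonnegative kernel, and so to the series test of Theorem 2.1. The reductions follow Wellner (1977), van Zwet (1980) and Helmers et al. (1988).

**Theorem 3.1.** *Let $H$ be continuous. Let $q$ be continuous on $[0,1]$, positive on $(0,1)$, nondecreasing near 0 and nonincreasing near 1. If the kernel $g=1/q(H(h))$ obeys the strong law, then*

$$\sup_{y:\,0<H(y)<1}\frac{|H_n(y)-H(y)|}{q(H(y))}\to0\quad a.s.,\qquad n\to\infty.\tag{3.1}$$

*If $m_1=\dots=m_c=1$, the converse also holds.*

*Proof.* Replacing $h$ by $H(h)$, we may take $H$ uniform. Corollary 2.1 gives $\int_0^11/q<\infty$. For small $\varepsilon$ and $0<y\le\varepsilon$,

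$$\frac y{q(y)}\le\int_0^\varepsilon\frac1q,\qquad\frac{H_n(y)}{q(y)}\le U_n(g\,1\{h\le\varepsilon\})\to\int_0^\varepsilon\frac1q\quad a.s.$$

The upper tail is treated in the same way, and $1/q$ is bounded on $[\varepsilon,1-\varepsilon]$. This proves (3.1).

Conversely, let all $m_j=1$, and assume that the supremum in (3.1) is at most 1 whenever $\min n\ge k$. Given $i$, take $n_j=\max(i_j,k)$. At $y=h(X^{(1)}_{i_1};\dots;X^{(c)}_{i_c})$ the function $H_n$ jumps by at least $1/(n_1\cdots n_c)$. Hence $1/q(y)\le2k^ci_1\cdots i_c$, and $g$ satisfies (2.4). □

*Remark 3.1.* Theorem 2.2* of Helmers et al. (1988), read with the hypotheses of their Theorem 2.2, asserts (3.1) whenever $\int1/q<\infty$, along arrays satisfying their Condition A: $\log\max n/\min n\to0$. This is false for $c=2$. Take $h=x\oplus y$, with $q$ as in Examples 2.1. Then $q$ has the required monotonicity, $\int1/q=1$, and the array $n_1\le n_2\le n_1^2$ satisfies Condition A. Yet $H_{(i,j)}(u_{ij})\ge1/(ij)$ infinitely often, while $u_{ij}/q(u_{ij})\to0$. So the weighted discrepancy has limit superior $\infty$ a.s. Their one-sample theorem is not affected.

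Now let $g:\mathbb R\to\mathbb R$ be a Borel function, and consider the functionals $T_J(G)=\int_0^1J(u)\,g(G^{-1}(u))\,du$.

**Theorem 3.2.** *Let $1\le r<\infty$, $p^{-1}+r^{-1}=1$ and $E|g(h)|^r<\infty$. Then*

$$\sup_{\|J\|_p\le1}|T_J(H_n)-T_J(H)|\to0\quad a.s.,\qquad n\to\infty,$$

*if and only if $|g(h)|^r$ obeys the strong law. In particular, for integrable $h$, we have $\int|H_n-H|\,dy\to0$ a.s. if and only if $|h|$ obeys the strong law.*

*Proof.* The supremum equals $\|g\circ H_n^{-1}-g\circ H^{-1}\|_r$. Necessity follows from $U_n(|g(h)|^r)=\|g\circ H_n^{-1}\|_r^r$.

For sufficiency choose a bounded continuous $\tilde g$ with $E|(g-\tilde g)(h)|^r<\varepsilon$. By Corollary 2.1,

$$\|(g-\tilde g)\circ H_n^{-1}\|_r^r=U_n(|(g-\tilde g)(h)|^r)$$

has an a.s. limit below $\varepsilon$. Also, with probability 1, $\tilde g\circ H_n^{-1}\to\tilde g\circ H^{-1}$ boundedly and almost everywhere. Let $\varepsilon\to0$. The last assertion is the case $g(x)=x$, $r=1$. □

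## 4. Proof of the Main Theorem

The implications (i)⇒(ii) and (iv)⇒(v) are trivial. Lemmas 4.1–4.3 give (ii)⇒(iii), and Lemmas 4.4–4.7 prepare (iii)⇒(iv).

We use two standard inequalities. The first is the Paley-Zygmund inequality, $P\{Z\ge\frac12EZ\}\ge(EZ)^2/(4EZ^2)$ for $Z\ge0$. The second is due to Bonami (1970): a polynomial $\Phi$ of degree at most $d$ in independent fair signs satisfies

$$E\Phi^4\le9^d(E\Phi^2)^2.\tag{4.1}$$

We also use polarization, as in decoupling theory (de la Peña and Giné (1999)). Let $S(\Lambda_1,\dots,\Lambda_c)$ be the sum of $h$ over all tuples of distinct observations whose indices in sample $j$ lie in $\Lambda_j$. Suppose that for each $j$ the finite sets $\Lambda_j^0$ and $I_a$, $a\in D_j$, are disjoint. Then

$$\Big(\prod_jm_j!\Big)\sum_{i\in\prod_aI_a}h\big((X^{(j(a))}_{i_a})_a\big)=\sum_{B\subset D}(-1)^{|D\setminus B|}S(\Lambda_1^B,\dots,\Lambda^B_c),\tag{4.2}$$

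where $\Lambda^B_j=\Lambda^0_j\cup\bigcup_{a\in B\cap D_j}I_a$. Indeed, inclusion-exclusion retains exactly the tuples that meet every $I_a$, and $h$ is symmetric. The same identity can be applied in one sample only.

**Lemma 4.1.** *Under* (ii), *$\sup_n|U_n(h)|<\infty$ a.s.*

*Proof.* By the Hewitt-Savage law the limit superior is finite a.s. This settles $c=1$, and we proceed by induction on $c$. We have

$$\varepsilon_k:=P\{\sup_{\min n\ge k}|U_n(h)|=\infty\}\to0 .$$

Fix $j$ and $k\ge d$. Let $h'$ be the $(c-1)$-sample kernel obtained by inserting $X^{(j)}_1,\dots,X^{(j)}_{m_j}$ into $h$. Polarize in sample $j$, with singletons $I_a$ and $|\Lambda^0_j|=k$. This writes the U-statistics of $h'$ as a fixed linear combination of $2^{m_j}$ arrays, each distributed as the array $U_n(h)$ with $n_j\ge k$ held fixed.

Their limit superior is therefore infinite with probability at most $2^{m_j}\varepsilon_k$, and hence with probability 0. By Fubini's theorem and induction, they are a.s. bounded. Averaging over tuples shows that $\sup\{|U_n(h)|:n_j=l\}<\infty$ a.s. for every $j$ and $l$. Together with the finite limit superior, this proves the lemma. □

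**Lemma 4.2.** *Under* (ii), *$\sup_tR_{t,A}<\infty$ a.s. for every spanning $A$.*

*Proof.* Take the $\xi_{a,l,i}$, $a\in D_j$, to be the terms of sample $j$, listed in order of increasing level $l$. Fix signs $\sigma_{a,l,i}$ and a vector $\tau\in\{-1,1\}^A$. Let $I_{a,l}$ be the set of positions of the $\xi_{a,l,i}$, keeping for $a\in A$ only those with $\sigma_{a,l,i}=\tau_a$. Let $\Lambda^0_{j,l}$ consist of all positions of level less than $l$.

For fixed $B$, the resulting sets $\Lambda^B_{j,l}$ increase with $l$ and have at most $m_j2^{l+1}$ elements. A deterministic permutation of sample $j$ makes all of them initial segments. By Lemma 4.1 and (4.2), the sum of $h$ over $\prod_aI_{a,t_{j(a)}}$, divided by $2^{t(D)}$, is a.s. bounded in $t$. Multiplying by $\prod_{a\in A}\tau_a$ and summing over $\tau$, we find that

$$\Phi_t=2^{-t(D)}\sum_ih(\xi_{t,i})\prod_{a\in A}\sigma_{a,t_{j(a)},i_a}$$

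is a.s. bounded in $t$.

By Fubini's theorem this remains true for independent fair signs. Given the $\xi$'s, we have $E\Phi_t^2=R_{t,A}$, and (4.1) gives $P\{\Phi_t^2\ge R_{t,A}/2\}\ge9^{-d}/4$. If $R_{t,A}$ were unbounded, Fatou's lemma would make $\Phi_t$ unbounded with positive conditional probability. □

**Lemma 4.3.** *Let $A$ be spanning. If $\sup_tR_{t,A}<\infty$ a.s., then $\sum_tR_{t,A}<\infty$ a.s.*

*Proof.* For $0\le j\le c$ put

$$Z_j=\sup_{t_{j+1},\dots,t_c}\ \sum_{t_1,\dots,t_j}R_{t,A}.$$

It suffices to show that $Z_{j-1}<\infty$ a.s. implies $Z_j<\infty$ a.s. Condition throughout on the $\xi_{a,l,i}$ with $a\notin D_j$. Let $W_l$ be defined like $Z_{j-1}$, but with $t_j=l$ fixed. The $W_l$ are independent, $\sup_lW_l=Z_{j-1}$, and $Z_j\le\sum_lW_l$. By the Borel-Cantelli lemma there is $\lambda>0$ with $\sum_lP\{W_l>\lambda\}<\infty$.

Fix $l\ge1$. For each $a\in D_j$, divide the $2^l$ variables $\xi_{a,l,i}$ into pairs, and retain one member of each pair by an independent fair coin. Let $\eta_{a,i}$ indicate retention, and let $E'$ be expectation over the coins. Primed quantities are computed at level $l-1$ from the retained variables. Thus $W'$ has the law of $W_{l-1}$.

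For $t_j=l$, write $R_{t,A}=\sum_{i_A}b(i_A)^2$ as in (2.3). Then $R'_{t,A}=\sum_{i_A}b'(i_A)^2$, where

$$b'(i_A)=2^{m_j-t(D)}\sum_{i_{D\setminus A}}h(\xi_{t,i})\prod_{a\in D_j}\eta_{a,i_a}.$$

Put $r=|A\cap D_j|\ge1$. With probability $2^{-r}$ the indices $i_a$, $a\in A\cap D_j$, are all retained. Given this event, $b'(i_A)$ has mean $2^rb(i_A)$. Hence $E'b'(i_A)^2\ge2b(i_A)^2$.

Now $W_l$ is a supremum of finite sums $R$ of terms $R_{t,A}$. For each such sum we have $R'\le W'$ and

$$E'R'\ge2R,\qquad E'R'^2\le9^d(E'R')^2,$$

the second inequality by (4.1) and Minkowski's inequality. Suppose $0<R\le\lambda$, and put $\rho=2R/E'R'\le1$ and $K=8\cdot9^d\lambda$. Since $x\wedge K\ge x-x^2/K$ for $x\ge0$,

$$E'(W'\wedge K)\ge E'(\rho R'\wedge K)\ge2R-4\cdot9^dR^2/K\ge\tfrac32R .$$

Thus $E'(W'\wedge K)\ge\frac32W_l$ on $\{W_l\le\lambda\}$, and

$$E(W_l\wedge K)\le\tfrac23E(W_{l-1}\wedge K)+K\,P\{W_l>\lambda\}.$$

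Summing gives $\sum_lE(W_l\wedge K)<\infty$. Each $W_l$ is finite, so $\sum_lW_l<\infty$ a.s. □

We turn to the canonical truncation. Let $z=(s,x)$ be a site on $B$. A *sample extension* of $z$ on $C\supset B$ is obtained by choosing a scale $s'$ for $C$ with $s'|B=s$, and adjoining to $x$ one variable $\xi_{a,s'_{j(a)},i_a}$ for each $a\in C\setminus B$. Different choices of indices count as different extensions. The sum of a function $\psi\ge0$ over these extensions has mean $\int\psi\,d\nu_{z,C}$. Define

$$Q(f;z)=\sum_w\Big(\sum_yf(y)\Big)^2,$$

where $w$ runs over the sample extensions of $z$ on spanning sets, and $y$ runs over the complete sample extensions of $w$. For fixed $z$ this involves only the $\xi_{a,l,i}$ with $a\notin B$. We have $Q(\varphi;o)=Q$, and for each $C\supset B$,

$$Q(f;z)\ge\sum_wQ(f;w),\tag{4.3}$$

the sum being over the sample extensions of $z$ on $C$.

The next lemma is a form of Lemma 1 of Latała and Zinn (2000).

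**Lemma 4.4.** *Let $Z$ be the sum of $\psi\ge0$ over the sample extensions of $z$ on $C$. Suppose that $\int\psi\,d\nu_{v,C}\le1$ for every $v\succ z$ on a subset of $C$. Then $EZ^2\le EZ\,(EZ+2^d)$.*

*Proof.* Classify pairs $w,w'$ of sample extensions by the set $F\subset C\setminus B$ of arguments at which they use the same variable. Let $v$ be the restriction of $w$ to $B\cup F$. Given the variables in $w$, the sum of $\psi(w')$ over this class has mean at most $\int\psi\,d\nu_{v,C}$. This equals $EZ$ for $F=\emptyset$ and is at most 1 otherwise. □

The lemma applies to the indicator of the sites on $C\supsetneq B$ that are first above $z$. If $v$ is on $C$, the integral is at most 1. If $v$ is on a smaller set, it is zero for heavy $v$ and at most $\pi(v)\le\delta$ for light $v$.

Let $\Gamma_k(z)$ be the event that $z$ has a heavy sample extension $w\succ z$ all of whose scale coordinates are at least $k$. Markov's inequality and the Paley-Zygmund inequality, the latter applied first to finitely many scales, give

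$$\alpha\min(1,\pi(z))\le P(\Gamma_0(z))\le\pi(z),\tag{4.4}$$

with $\alpha>0$ depending only on $d$. They also give

$$\pi(z)=\infty\ \Longrightarrow\ P\{z\text{ has infinitely many heavy sample extensions}\}\ge\tfrac14 .\tag{4.5}$$

Put $\kappa=2^{-4d-3}$.

**Lemma 4.5.** *Let $f$ be bounded, and write $\mathcal E=\mathcal E(f;z)$. Then $EQ(f;z)\le2^d\mathcal E$. Suppose further that $\mathcal E(f;u)\le1$ for all $u\succ z$, and that $\eta\le\mathcal E\le\infty$ for some $0<\eta\le1$. Then*

$$P\{Q(f;z)\ge\kappa\eta\mathcal E\}\ge\kappa\eta .$$

*Proof.* Fix a site $w$ on a spanning set $A$, and expand $(\sum_yf(y))^2$. The pairs $y,y'$ whose indices agree exactly on $A'\setminus A$, where $A'\supset A$, contribute at most $\int\bar f^{\,2}d\nu_{w,A'}$ to the mean. Integrate with respect to $\nu_{z,A}$ and sum over $A$. Each $A'$ occurs at most $2^d$ times, which proves the first assertion.

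For the second, suppose first that $\mathcal E<\infty$. Choose $A$ whose term in (2.2) is at least $2^{-d}\mathcal E$. Let $Z$ be the sum of $\bar f^{\,2}$ over the sample extensions of $z$ on $A$. Then $EZ\ge2^{-d}\mathcal E\ge2^{-d}\eta$, and Lemma 4.4 gives $EZ^2\le2^{2d+1}\eta^{-1}(EZ)^2$.

Condition on the $\xi_{a,l,i}$ with $a\in A$ and apply Jensen's inequality to the $\ell_2$ norm. This yields $E[Q(f;z)^{1/2}]\ge E[Z^{1/2}]$. By Hölder's inequality,

$$\big(E[Z^{1/2}]\big)^2\ge(EZ)^3/EZ^2\ge2^{-3d-1}\eta\,\mathcal E .$$

The assertion follows from the Paley-Zygmund inequality for $Q(f;z)^{1/2}$.

If $\mathcal E=\infty$, set $f$ equal to zero outside a finite set of scales $t$. This makes $\mathcal E$ finite and increases neither $Q(f;z)$ nor any $\mathcal E(f;u)$. Then let the finite set increase. □

The definition of a light site $u$ bounds $\mathcal E(f^u;u)$. For $z\prec u$ the function $f^z$ is truncated further, which can enlarge its signed integrals. The next lemma limits this enlargement.

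**Lemma 4.6.** *Suppose $P(\Gamma_k(z))\le\delta$, and let $f=f^z1\{\min t\ge k\}$. Then $\mathcal E(f;u)\le1$ for every $u\succ z$.*

*Proof.* We use downward induction on the number of arguments of $u$. If some $v$ with $z\prec v\preceq u$ is heavy, then $f$ vanishes on the extensions of $u$. So assume that all such $v$ are light. Let $\Gamma$ be the union of $\Gamma_k(z)$ and the events $\Gamma_0(v)$, $z\prec v\preceq u$. By (4.4), $P(\Gamma)\le2^d\delta$.

Let $y$ be a complete sample extension of $u$ with $\min t\ge k$, and suppose that some $w$ with $z\prec w\preceq y$ is heavy. Let $v$ be the restriction of $y$ to the arguments common to $w$ and $u$. Then $z\preceq v\preceq u$. Moreover $w$ is a sample extension of $v$, and $w\ne v$ because $w$ is not a restriction of $u$. Hence $\Gamma$ occurs.

Outside $\Gamma$ we therefore have $f=\varphi\,1\{\min t\ge k\}$ and $f^u=\varphi$ on all complete sample extensions of $u$. Consequently $Q(f;u)\le Q(f^u;u)$ outside $\Gamma$. Since $u$ is light, $EQ(f^u;u)\le2^d\delta$. Thus

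$$P\{Q(f;u)\ge\kappa\}\le2^d\delta+2^d\delta/\kappa<\kappa .$$

If $\mathcal E(f;u)>1$, the induction hypothesis and Lemma 4.5 with $\eta=1$ contradict this bound. □

**Lemma 4.7.** *There is $\gamma>0$, depending only on $d$, such that $P\{Q(\varphi;z)\ge\gamma\}\ge\gamma$ for every heavy $z$.*

*Proof.* We first show that, for some $\beta>0$ depending only on $d$, every heavy $z$ satisfies

$$P(\Gamma_0(z))\ge\beta\quad\text{or}\quad P\{Q(\varphi;z)\ge\beta\}\ge\beta .\tag{4.6}$$

If $\pi(z)>\delta/2$, this follows from (4.4). Otherwise $\mathcal E(f^z;z)>\delta/2$, and Lemma 4.6 applies with $k=0$. Lemma 4.5 then gives $P\{Q(f^z;z)\ge\kappa\delta^2/4\}\ge\kappa\delta/2$. Since $Q(f^z;z)=Q(\varphi;z)$ outside $\Gamma_0(z)$, we obtain (4.6).

Now use downward induction on $|B|$, where $z$ is on $B$. Only the first alternative in (4.6) needs attention, and it cannot occur for $B=D$. Under that alternative there is $C\supsetneq B$ such that, with probability at least $2^{-d}\beta$, the site $z$ has a heavy sample extension $w$ on $C$. Choose the first such $w$ in a fixed enumeration, and condition on the variables belonging to the arguments in $C\setminus B$. By (4.3), $Q(\varphi;z)\ge Q(\varphi;w)$, and the induction hypothesis applies to $w$. There are at most $d$ steps. □

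*Proof of Theorem 2.1.* Lemmas 4.2 and 4.3 give (ii)⇒(iii).

(iii)⇒(iv). Fix $B\ne\emptyset$ and condition on the $\xi_{a,l,i}$ with $a\in B$. Suppose that infinitely many sample extensions $w$ of $o$ on $B$ are heavy. By Lemma 4.7 and Fatou's lemma, with conditional probability at least $\gamma$ infinitely many of them satisfy $Q(\varphi;w)\ge\gamma$. Then $Q=\infty$ by (4.3). Hence, a.s., $o$ has only finitely many heavy sample extensions.

By (4.5), $\pi(o)<\infty$, which is (2.1.a). It also follows that $P(\Gamma_k(o))\le\delta$ for some $k$, so Lemma 4.6 applies to $f=f^o1\{\min t\ge k\}$. If $\mathcal E(f;o)=\infty$, Lemma 4.5 gives $P\{Q(f;o)=\infty\}\ge\kappa>\delta$. This is impossible, since $Q(f;o)\le Q$ outside $\Gamma_k(o)$. Thus (2.1.b) holds.

(v)⇒(i). We use induction on $c$, a statistic of no samples being a constant. We may take $k=0$ in (2.1.b), by enlarging $N_{\{a\},l}$ to the whole space for $l<k$.

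*Step 1: sections.* Let $F$ be the union of some, but not all, of the $D_j$. We claim that the section $h(\cdot,y)$ satisfies (v) for almost every $y\in\mathcal X_F$.

Give all the samples in $F$ the same scale coordinate $l$. By (2.1.a), for almost every $y$ there is $l$ such that $y_C\notin N_{C,l}$ for all nonempty $C\subset F$. For $\emptyset\ne B\subset D\setminus F$ put

$$N'_{B,s}=\bigcup_{C\subset F}\{x_B:(x_B,y_C)\in N_{B\cup C,(s,l)}\}.$$

For such $y$ and $l$, the truncated kernels of the section are $h_{(t',l)}(\cdot,y)$. For each fixed $l$, the series (2.1.a) for the sets $N'$ has a finite integral in $y$. So does the series (2.1.b) for the kernels $h_{(t',l)}(\cdot,y)$, by the terms $A\supset F$ of the original series. This proves the claim. By induction, almost every such section obeys the strong law.

*Step 2: an orthogonal series.* Work on the product space of the samples, and identify a kernel with its value at the first $m_j$ observations of each sample. Let $E^j_l$ average over the permutations of the first $l$ terms of sample $j$. These are conditional expectations, decreasing in $l$ and commuting with one another. With $E_n=\prod_jE^j_{n_j}$ we have $U_n(g)=E_ng$.

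The operators $\nabla_n=\prod_j(E^j_{n_j}-E^j_{n_j+1})$ are mutually orthogonal projections in $L_2$. Define $t[n]$ by $2^{t_j-1}\le n_j<2^{t_j}$, and put

$$P_t=\sum_{n:\,t[n]=t}\nabla_n=\prod_j\big(E^j_{2^{t_j-1}}-E^j_{2^{t_j}}\big).$$

We claim that, if $g\in L_2$ and all $2^{t_j-1}\ge d$, then

$$\|P_tg\|_2^2\le C_d\sum_{A\text{ spanning}}2^{-t(A)}\|g_A\|_2^2 .\tag{4.7}$$

Let $g^\circ$ be obtained from $g$ by applying, for each $j$, the identity minus integration over $x_{D_j}$. With $n_j=2^{t_j-1}$ we have $P_tg=P_tU_n(g^\circ)$, so it suffices to bound $EU_n(g^\circ)^2$. Consider two terms of $U_n(g^\circ)$ whose common observations occupy the positions $A$ in one and $A'$ in the other. The mean of their product is at most $\frac12(\|g^\circ_A\|_2^2+\|g^\circ_{A'}\|_2^2)$. Now $g^\circ_A=0$ unless $A$ is spanning, and always $\|g^\circ_A\|_2\le\|g_A\|_2$. The proportion of pairs with a given $A$ is at most $\prod_j(m_j/n_j)^{|A\cap D_j|}$. This proves (4.7).

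Fix $k$ with $2^k\ge d$. By (4.7) and (2.1.b), the series

$$\Xi=\sum_{\min t>k}P_th_t$$

converges in $L_2$. For $\min n\ge2^k$ we have $\nabla_n\Xi=\nabla_nh_{t[n]}$.

Iterating Doob's inequality gives $\|\sup_n|E_n\Xi'|\,\|_2\le2^c\|\Xi'\|_2$ for every $\Xi'\in L_2$ (Cairoli (1970)). Finite sums of products of functions of the separate samples are dense in $L_2$, and for them $E_n\Xi'$ converges a.s. by the reverse martingale theorem. Hence $E_n\Xi$ converges a.s. as $n\to\infty$. The same is true when some coordinates of $n$ are held fixed.

*Step 3: removal of the truncation.* Let $\Omega_k$ be the following event: for no $B$ and no scale $s$ with $\min s>k$ does $N_{B,s}$ contain a tuple of distinct observations with indices $i_a\le2^{s_{j(a)}}$. By (2.1.a), $P(\Omega_k)\to1$ as $k\to\infty$.

The variable $\nabla_nh_{t[n]}$ is an alternating sum of the statistics $U_{n'}(h_{t[n]})$ with $n'_j\in\{n_j,n_j+1\}$. On $\Omega_k$, for $\min n\ge2^k$, these statistics equal $U_{n'}(h)$. Summing the increments over a rectangle gives, on $\Omega_k$,

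$$\sum_{J\subset\{1,\dots,c\}}(-1)^{|J|}U_{n^J}(h)=\sum_{J\subset\{1,\dots,c\}}(-1)^{|J|}E_{n^J}\Xi,$$

where $n^J_j=n_j$ for $j\in J$ and $n^J_j=2^k$ otherwise.

The right side converges a.s. by Step 2. On the left, the term $J=\emptyset$ does not depend on $n$. Every other term with $J\ne\{1,\dots,c\}$ is a finite average of U-statistics of sections, and converges a.s. by Step 1. Thus $U_n(h)$ converges to a finite limit a.s. on $\Omega_k$, and hence a.s. The limit is constant by the Hewitt-Savage law.

Finally, $\operatorname{Var}U_n(g)\to0$ for bounded $g$, and $U_n$ is a contraction in $L_1$. If $E|h|<\infty$, it follows that $U_n(h)\to Eh$ in $L_1$, which identifies the limit. □

*Remark 4.1.* Assumptions (2.1) remain sufficient along any restricted array of sample sizes. We do not claim that they are necessary there, since Lemmas 4.1–4.3 vary the sample sizes separately.
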